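\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Transient Shaping under Integral Constraints:\\
A Short Stability Proof by a Sector Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedforward combined with integral action can make the areas above and below a
step command balance, provided that the loop is stable. Aalipour and Das proved
global exponential stability of this loop for first order nonlinear plants and
small integral gains, starting from a converse Lyapunov theorem. We give a
shorter proof, made of one sector inequality and one difference of squares.
It works under either of two assumptions: the plant has the input-independent
Lyapunov function used in their proof, or it is globally Lipschitz in the state
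and globally exponentially stable, both uniformly in the constant input.
Examples show that exponential stability for each constant input is not enough
by itself. The same argument upgrades their asymptotic stability theorem, under
its original hypotheses, to exponential stability. We also treat higher order
plants with Lipschitz equilibrium and output maps, assuming either their
Lyapunov function, or uniform global exponential stability and a global
Lipschitz bound in state and input. Under their hypotheses, our gain ranges
contain theirs.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}

Some control tasks constrain the whole transient as well as the final value.
When the load on a hybrid power system jumps, a storage element covers the
deficit until the source catches up. The storage regains its charge only if the
tracking error integrates to zero. Salih and Das \cite{SD} met this constraint
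for linear plants with feedforward and integral action, and Aalipour and Das
\cite{AD} carried the design over to nonlinear plants. The constraint follows
at once from convergence of the loop, so the work lies in proving stability.
The main result of this kind is \cite[Theorem 1]{AD}, on first order plants.

Stability under a small integral gain has a long history. Linear plants are
treated in \cite{Davison,Morari}, and nonlinear plants with a strongly monotone
steady-state map in \cite{DL}. In \cite{SP}, monotonicity is relaxed to a
contraction condition. Saturating integrators are studied in \cite{WN,LW}.
The proofs in \cite{AD,SP} follow the composite Lyapunov method of singular
perturbation theory \cite[Chapter 11]{Khalil}. They take a Lyapunov function
for the plant from a converse theorem, add a term for the integrator, estimate
the cross terms, and test a $2\times2$ matrix for definiteness. Converse
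theorems are avoided in \cite{CBD,GPKB}, but there the fast dynamics are
subject to contraction assumptions that \cite{AD} does not make. The shortest
earlier proof of \cite[Theorem 1]{AD} that we know is the original one.

In this paper, we remove the converse theorem, the cross-term estimates and the
matrix test from that proof. Let $\dot x=f(x,u)$ be the plant and
$\dot u=\lambda(r-x)$ the controller. Under either of the assumptions (A) and
(B) of Section~\ref{sec:problem}, the plant obeys a sector bound
$(u-x)f\ge b(u-x)^2$ with $b>0$. Stability for $0<\lambda<b$ is then read off
from the identity
\[
\frac12\frac{d}{dt}\bigl[(u-x)^2+(u-r)^2\bigr]
=-(u-x)f+\lambda(u-x)^2-\lambda(u-r)^2 .
\]
Assumption (B) is the one used in the proof in \cite{AD}, so nothing
established there is lost. Assumption (A) concerns only trajectories and a
Lipschitz constant.

The function on the left is not new. It is the composite function of \cite{AD}
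for the choice $V=\frac12(u-x)^2$, which is made there for plants affine in $u$.
Our observations are that this choice serves for every first order plant under
consideration, and that its cross terms cancel exactly in these coordinates.
Related conditions under which the squared norm is a Lyapunov function appear
in \cite{PP}.

Section~\ref{sec:problem} sets up the problem and shows by example why an
assumption such as (A) or (B) is needed. Section~\ref{sec:first} contains the
main proof and derives \cite[Theorem 2]{AD} from it.
Section~\ref{sec:higher}, on which the main proof does not depend, covers higher
order plants. Section~\ref{sec:conclusion} concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem Definition and Assumptions on the Plant}\label{sec:problem}

The plant is
\begin{equation}\label{eq:plant}
\dot x=f(x,u),\qquad y=h(x),\qquad x\in\mathbb R^n,\quad u,y\in\mathbb R,
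\end{equation}
with $f$ and $h$ continuous. Throughout, we assume that for each constant $u$
the plant has a unique equilibrium $x_u$, that all solutions converge to it,
and that $h(x_u)=u/k$, where $1/k>0$ is the DC gain. A step command $r$ is
applied at $t=0$ through the compensator
\begin{equation}\label{eq:comp}
u(t)=\alpha r+\lambda\int_0^t e(\tau)\,d\tau,\qquad e=r-y,\qquad \lambda>0 .
\end{equation}
The feedforward gain $\alpha$ only sets $u(0)$, and the closed loop is
\begin{equation}\label{eq:loop}
\dot x=f(x,u),\qquad \dot u=\lambda e .
\end{equation}
The areas between response and command are
$A_a=\int_0^\infty\max(-e,0)\,dt$ above the command and
$A_b=\int_0^\infty\max(e,0)\,dt$ below it. The integral constraints prescribe
$A_a=A_b$, $A_a>A_b$ or $A_a<A_b$. The following observation from \cite{AD}
reduces them to stability.

\begin{lemma}\label{lem:area}
If $u(t)\to kr$ and $e$ decays exponentially, then both areas are finite and
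$A_b-A_a=r(k-\alpha)/\lambda$. In particular, $\alpha=k$ gives $A_a=A_b$.
\end{lemma}

\begin{proof}
The error is integrable, and $A_b-A_a=\int_0^\infty e\,dt$. Let $t\to\infty$
in \eqref{eq:comp}.
\end{proof}

Replacing $(u,\alpha,\lambda)$ by $(u/k,\alpha/k,\lambda/k)$, we take $k=1$
from now on. We write
\begin{equation}\label{eq:vars}
\bar e=u-y,\qquad v=u-r,\qquad\text{so that}\qquad
e=\bar e-v,\qquad \dot u=\dot v=\lambda(\bar e-v).
\end{equation}
Each theorem below gives exponential decay of $\bar e$ and $v$, and hence the
conclusion of Lemma~\ref{lem:area}.

A \emph{first order plant} has $n=1$, $y=x$ and $x_u=u$. The hypothesis of
\cite[Theorem 1]{AD} is global exponential stability of such a plant for step
inputs. It can be made precise in two ways, and we treat both. All constants
are positive and independent of $u$.
\begin{enumerate}
\item[(A)] The map $f(\cdot,u)$ is $L$-Lipschitz, and for constant $u$ every
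solution satisfies
\[
|x(t)-u|\le M\exp(-at)\,|x(0)-u|,\qquad t\ge0 .
\]
\item[(B)] There is a differentiable function $V$ such that, for all $x$ and $u$,
\[
V'(\bar e)f(x,u)\ge c_3\bar e^{\,2},\qquad |V'(\bar e)|\le c_4|\bar e| .
\]
\end{enumerate}
Assumption (A) is what the converse theorem \cite[Theorem 4.14]{Khalil} asks
for, taken uniformly in $u$ and with its bounded Jacobian relaxed to a
Lipschitz bound. Assumption (B) consists of the inequalities (8b) and (8c) of
\cite{AD}, from which the proof there starts. Their further inequality (8a) is
not needed. Under (A) we have $M\ge1$, and we put $T=a^{-1}\ln(2M)$. Within
time $T$, the distance to the equilibrium is at least halved.

\subsection{Example}\label{sec:example}

If one assumes only global exponential stability for each constant input, the
theorem is false. Put $w=1+xu$ and consider the two smooth plants
\[
\dot x=(u-x)\,g_i,\qquad g_1=\exp(-u^2),\qquad
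g_2=\bigl(w^2+\exp(-4u^2)\bigr)^{1/4}.
\]
The first is $1$-Lipschitz in $x$ and globally exponentially stable for each
constant $u$, at a rate that depends on $u$. The second satisfies the uniform
decay estimate in (A). Indeed, for constant $u$ and $|w|\le\frac14$,
\[
\dot w=(u^2+1-w)\,g_2>\tfrac34|w|^{1/2}.
\]
So a solution passes through this band at most once, and stays there for a time
at most $\frac43\int_{-1/4}^{1/4}|w|^{-1/2}dw=\frac83$. Outside the band
$g_2\ge\frac12$. Hence $|x(t)-u|\le\exp(\frac43-\frac t2)|x(0)-u|$.

Now close either loop with $r=0$ and any $\lambda>0$. On the curve $w=0$ we have
$g_1=g_2$ and
\[
\dot w=(u^2+1)\exp(-u^2)-\lambda/u^2,
\]
which is negative for $u\ge u_0$ if $u_0>0$ is large enough. On the set
$\{u\ge u_0,\ w\le0\}$ we also have $\dot u=-\lambda x>0$. No solution leaves
this set, so the origin is not globally attractive. Thus neither the uniformity
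of the decay nor the Lipschitz bound can be deleted from (A).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Stability Analysis: First Order Plants}\label{sec:first}

\begin{theorem}\label{thm:main}
Let a first order plant satisfy {\rm(A)} or {\rm(B)}, and put
\[
b=\frac{L}{2(\exp(LT)-1)}\quad\text{under {\rm(A)}},\qquad
b=\frac{c_3}{c_4}\quad\text{under {\rm(B)}}.
\]
For every $r$ and every $0<\lambda<b$, the equilibrium $(x,u)=(r,r)$ of
\eqref{eq:loop} is globally exponentially stable. More precisely, with
$\mu=\min(\lambda,b-\lambda)$,
\begin{equation}\label{eq:decay}
\bar e(t)^2+v(t)^2\le\exp(-2\mu t)\,\bigl(\bar e(0)^2+v(0)^2\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Write $f=f(x,u)$. We first show that
\begin{equation}\label{eq:sector}
\bar e f\ge b\,\bar e^{\,2}\qquad\text{for all }x,u .
\end{equation}
Let $x\ne u$. The continuous function $f(\cdot,u)$ vanishes only at $u$, which
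attracts all solutions, so $f$ has the sign of $\bar e=u-x$. It remains to check
that $|f|\ge b|\bar e|$. Under (B), this follows from
$c_3\bar e^{\,2}\le V'(\bar e)f\le c_4|\bar e||f|$. Under (A), hold $u$ constant
and start the plant at $x$. It travels the distance $|\bar e|/2$ within time
$T$, and its speed at distance $s$ from $x$ is at most $|f|+Ls$. Hence
\[
T\ge\int_0^{|\bar e|/2}\frac{ds}{|f|+Ls}
=\frac1L\ln\Bigl(1+\frac{L|\bar e|}{2|f|}\Bigr),
\]
which rearranges to $|f|\ge b|\bar e|$.

In closed loop $\dot{\bar e}=\dot v-f$, so \eqref{eq:vars} and
\eqref{eq:sector} give
\[
\frac12\frac{d}{dt}\bigl(\bar e^{\,2}+v^2\bigr)
=-\bar e f+\lambda(\bar e+v)(\bar e-v)
\le-(b-\lambda)\bar e^{\,2}-\lambda v^2 .
\]
This yields \eqref{eq:decay}. Since $(\bar e,v)$ is an invertible linear
function of $(x-r,u-r)$, solutions exist for all $t\ge0$ and $(r,r)$ is globally
exponentially stable.
\end{proof}

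Inequality \eqref{eq:sector} is (B) with $V=\frac12\bar e^{\,2}$, $c_3=b$ and
$c_4=1$. So (A) implies (B). This supplies a step left unproved in \cite{AD}:
a converse theorem applied for each $u$ gives a Lyapunov function that may
depend on $u$, whereas the argument there needs one that does not.

The second theorem of \cite{AD} concludes global asymptotic stability for
$0<\lambda<\sigma$ under the hypotheses below. It turns out to be a special case
of the first.

\begin{theorem}\label{thm:asym}
For a first order plant, suppose that a differentiable function $V$, class
$\mathcal K$ functions $\alpha_3,\alpha_4$ and a constant $\sigma>0$ satisfy,
for all $x,u$ and with $s=|\bar e|$,
\[
V'(\bar e)f(x,u)\ge\alpha_3(s),\qquad |V'(\bar e)|\le\alpha_4(s),\qquad
\alpha_3(s)\ge\sigma\Bigl[\tfrac14\bigl(\alpha_4(s)+s\bigr)^2+s\,\alpha_4(s)\Bigr].
\]
Then $(r,r)$ is a globally exponentially stable equilibrium of \eqref{eq:loop}
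for $0<\lambda<2\sigma$.
\end{theorem}

\begin{proof}
Since $\frac14(\alpha_4(s)+s)^2\ge s\,\alpha_4(s)$, we have
$2\sigma s\,\alpha_4(s)\le\alpha_3(s)\le\alpha_4(s)|f|$. So
$|f|\ge2\sigma|\bar e|$. As $f$ has the sign of $\bar e$, inequality
\eqref{eq:sector} holds with $b=2\sigma$, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{First Order Affine Plants}

For the affine plants $\dot x=g(x)(u-x)$ of \cite[Section 3.1]{AD}, inequality
\eqref{eq:sector} says that $g\ge b$. No upper bound on $g$ is required. For
instance, $g(x)=2+\sin x$ allows every $0<\lambda<1$. For this plant
$\partial f/\partial x=(u-x)\cos x-g(x)$ is unbounded above. So it is neither
globally Lipschitz nor contracting in any norm, and results that need one of
these properties do not contain Theorem~\ref{thm:main}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Extension to Higher Order Plants}\label{sec:higher}

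Let $n$ be arbitrary and put $z=x_u-x$. We assume that $u\mapsto x_u$ is
continuously differentiable and that, for all $x$ and $u$,
\begin{equation}\label{eq:geom}
\|dx_u/du\|\le\ell,\qquad |\bar e|=|h(x_u)-h(x)|\le\|z\| .
\end{equation}
For Lipschitz $h$, the second bound can be arranged by rescaling $x$. The
setting of \cite[Section 4]{AD} is included. There the state is written in
normal form, $y$ is its first coordinate, $x_u=(u,0,\dots,0,\eta_u)$, and
$q=\sup_u\|d\eta_u/du\|$ is finite, so \eqref{eq:geom} holds with $\ell=1+q$.
We make no other use of the normal form.

Since $\|x_u-x_r\|\le\ell|v|$, each of $\|z\|+|v|$ and $\|x-x_r\|+|u-r|$ is at
most $1+\ell$ times the other. It therefore suffices to estimate $z$ and $v$.
The two assumptions now read as follows, again with positive constants
independent of $u$.
\begin{enumerate}
\item[(A$'$)] The map $f$ is $L$-Lipschitz in each of $x$ and $u$, and for
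constant $u$ every solution satisfies $\|z(t)\|\le M\exp(-at)\|z(0)\|$.
\item[(B$'$)] There is a continuously differentiable $V$ such that, for all $x$
and $u$,
\[
c_1\|z\|^2\le V(z)\le c_2\|z\|^2,\qquad
\nabla V(z)\cdot f(x,u)\ge c_3\|z\|^2,\qquad \|\nabla V(z)\|\le c_4\|z\| .
\]
\end{enumerate}
Assumption (B$'$) is \cite[Eq.~(33)]{AD}. Under it we keep the composite
function of \cite{AD} but change the weight of the integrator term, which again
makes the matrix test unnecessary.

\begin{theorem}\label{thm:highB}
Under \eqref{eq:geom} and {\rm(B$'$)}, the equilibrium $(x_r,r)$ of
\eqref{eq:loop} is globally exponentially stable for
$0<\lambda<c_3/(c_4\ell)$.
\end{theorem}

\begin{proof}
Put $c=c_4\ell$. From $\dot z=-f+\lambda e\,dx_u/du$ we get
$\dot V\le-c_3\|z\|^2+\lambda c\|z\||e|$. Squaring $\bar e=e+v$ gives
$2ev=\bar e^{\,2}-e^2-v^2$. Therefore
\begin{align*}
\frac{d}{dt}\bigl(2V+cv^2\bigr)
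&\le-2c_3\|z\|^2+\lambda c\bigl(2\|z\||e|-e^2+\bar e^{\,2}-v^2\bigr)\\
&\le-2(c_3-\lambda c)\|z\|^2-\lambda cv^2,
\end{align*}
because $2\|z\||e|-e^2$ and $\bar e^{\,2}$ are both at most $\|z\|^2$. So
$2V+cv^2$, which is comparable to $\|z\|^2+v^2$, decays exponentially at rate at
least $\min\{\lambda,(c_3-\lambda c)/c_2\}$.
\end{proof}

If the inequalities in (B$'$) hold only for small $\|z\|$, the same computation
on a small sublevel set gives local exponential stability.

Under (A$'$), no Lyapunov function is needed. The proof combines two standard
devices: freezing a slowly varying input over a time window (cf.\ \cite{WN}),
and a small-gain estimate in an exponentially weighted norm (cf.\ \cite{DV}).
A general trajectory-based approach to two time scales is given in \cite{TMN}.

\begin{theorem}\label{thm:highA}
Assume \eqref{eq:geom} and {\rm(A$'$)}, and put $T=a^{-1}\ln(2M)$ and
$K=T(\ell+\exp(LT))$. Then the equilibrium $(x_r,r)$ of \eqref{eq:loop} is
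globally exponentially stable for $0<\lambda\le1/(8K)$.
\end{theorem}

\begin{proof}
Take a closed-loop solution on an interval $[0,t_1]$, and let $S$ be the maximum
of $\exp(\lambda t/2)\|z(t)\|$ there. Solving $\dot v=-\lambda v+\lambda\bar e$
and using $|\bar e|\le\|z\|$, we obtain
\begin{equation}\label{eq:v}
|v(t)|\le\bigl(|v(0)|+2S\bigr)\exp(-\lambda t/2),\qquad
|\dot u(t)|\le\lambda\bigl(|v(0)|+3S\bigr)\exp(-\lambda t/2).
\end{equation}
Given $t\le t_1$, put $s=\max(0,t-T)$ and $m=\max_{[s,t]}|\dot u|$. On $[s,t]$
the input stays within $Tm$ of $u(s)$, so $x_u$ stays within $\ell Tm$ of
$x_{u(s)}$. By Gr\"onwall's inequality, $x$ stays within $Tm\exp(LT)$ of the
solution that starts from $x(s)$ with the constant input $u(s)$. Hence
\[
\|z(t)\|\le M\exp\bigl(-a(t-s)\bigr)\|z(s)\|+Km .
\]
The first term is at most $M\|z(0)\|$ if $s=0$, and equals $\frac12\|z(s)\|$
otherwise. Multiply by $\exp(\lambda t/2)$, bound $m$ by \eqref{eq:v}, and
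maximize over $t$:
\[
S\le\exp(\lambda T/2)\Bigl[M\|z(0)\|+\tfrac12S+K\lambda\bigl(|v(0)|+3S\bigr)\Bigr].
\]
Here $\lambda T\le\lambda K\le\frac18$ and $\exp(\frac1{16})\le\frac{16}{15}$.
The coefficient of $S$ on the right is thus at most $\frac{14}{15}$, and
$S\le16M\|z(0)\|+2|v(0)|$. This bound does not depend on $t_1$. Together with
\eqref{eq:v}, it gives existence for all $t\ge0$ and global exponential
stability with rate $\lambda/2$.
\end{proof}

\subsection{Comparison of Gain Ranges}

The upper bound on $\lambda$ in \cite{AD} is $4c_3/(1+c_4\ell)^2$, with $\ell=1$
for first order plants and $\ell=1+q$ in general. Since
$(1+c_4\ell)^2\ge4c_4\ell$, it never exceeds the bound $c_3/(c_4\ell)$ given by
Theorem~\ref{thm:main} under (B) and by Theorem~\ref{thm:highB}. With the values
$c_3=0.21$, $c_4\approx21$ and $\ell=1$ reported for the mass-spring-damper
example in \cite{AD}, the two bounds are about $0.0017$ and $0.01$. We do not
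claim that our ranges are the largest possible.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:conclusion}

Under (A) or (B), a first order plant moves toward its input at a speed at least
$b$ times its distance from it. A difference of squares then shows that every
integral gain in $(0,b)$ gives a globally exponentially stable loop. This one
argument proves both first order theorems of Aalipour and Das under the
hypotheses used in their proofs, with no converse Lyapunov theorem. Higher order
plants satisfying \eqref{eq:geom} are covered by completing a square under
(B$'$), and by a direct estimate of trajectories under (A$'$). In each case,
setting the feedforward gain to the inverse DC gain balances the two areas.

\end{document}
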